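# Pricing Equilibria in Iterated Electric Boolean Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an iterated electric boolean game, players with LTL objectives pay for their actions out of limited endowments. Earlier work lets an authority turn a given finite memory profile into a Nash equilibrium by redistributing the endowments. We ask whether the authority can find suitable *costs*. This problem is undecidable in one fixed two-player game, even if the authority regulates only one of the players. It is PSPACE-complete when only one player has costs. If the equilibrium must also survive every increase of the endowments, the problem is PSPACE-complete for any number of players, provided that real costs are allowed or that only one player is regulated. With integer costs and two regulated players, this last problem is equivalent to Hilbert's tenth problem over the rationals.

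## 1 Introduction

We consider an authority that wants some resource-bounded agents to keep to a prescribed behaviour, and that decides what each action costs. We study whether it can compute prices under which this behaviour is affordable and no profitable deviation is.

**Electric boolean games.** In an iterated boolean game [7], each player repeatedly sets some propositional variables and pursues an LTL objective. The electric variant, due to Harrenstein, Turrini and Wooldridge [9], adds a cost function $c$ and an endowment function $e$. Oualhadj and Troquard [15] studied its Nash equilibria. In their model nobody wins if anybody runs out of resources, so a deviator must watch every player's balance.

**Example 1.** A housing cooperative rewards services with tokens. When Ada cooks for Ben, she earns 3 tokens and he is charged 2. When Ben gives her a ride, she is charged 4 and he earns 3. Ben eats whenever she cooks and drives whenever she asks. The cooperative would like four meals and three rides every week. Ada would like regular visits to the sauna, at one token each.

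The weekly routine leaves Ada with nothing, but it leaves Ben with one token. She can therefore serve him an extra meal every fortnight and go to the sauna on the proceeds. No endowments that sustain the routine can prevent this. New prices can: charge Ben 3 for a meal and pay him 4 for a ride.

**Engineering equilibria.** The authority of [9, 15] changes $e$ and leaves $c$ alone. There are finitely many redistributions, so its problems reduce to checking equilibria. To our knowledge, the corresponding question for $c$ has not been asked for these games.

Taxes have been studied in boolean games [19] and in concurrent games with LTL objectives [10]. There, costs are a secondary concern and cannot keep a player from her objective. In an electric game they can. Rational verification is undecidable in multiplayer energy games [3], but that problem quantifies over profiles. Here the profile is given.

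**Counter systems with parameters.** Unknown costs resemble parametric counter updates. Coverability for some, or for all, parameter values is undecidable in Petri nets with parametric arc weights [5]. For one counter with parametric updates, equality tests and lower-bound tests, one can decide whether some parameter values make all runs satisfy an LTL property [16].

In those models an instance can use one parameter with both signs and on several counters. Our authority chooses every cost independently, so any relation between costs has to be enforced by the incentives of the players. We also have only two counters, and no zero tests.

**Contributions.** Price Construction (PC) asks for costs and endowments of the *regulated* players that make a given finite memory profile a Nash equilibrium. Durable Price Construction (DPC) requires in addition that no gift of resources destroys the equilibrium. A subscript tells whether costs are integers, as in [15], or reals.

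| | one player has costs | one regulated player | no restriction |
|---|---|---|---|
| $\mathrm{PC}_{\mathbb Z}$, $\mathrm{PC}_{\mathbb R}$ | PSPACE-complete | undecidable | undecidable |
| $\mathrm{DPC}_{\mathbb R}$ | PSPACE-complete | PSPACE-complete | PSPACE-complete |
| $\mathrm{DPC}_{\mathbb Z}$ | PSPACE-complete | PSPACE-complete | equivalent to $\mathrm{H10}(\mathbb Q)$ |

Here $\mathrm{H10}(\mathbb Q)$ asks whether an integer polynomial has a rational zero. Two players suffice for undecidability (Sec. 3) and for the equivalence (Sec. 5). Both reductions use a deviator who converts her resources into those of the other player and back. With little wealth, rounding in this exchange encodes integer arithmetic. With unbounded wealth, only the exchange rates matter. They matter only through the signs of certain determinants, which yields the PSPACE algorithms (Sec. 4).

## 2 Iterated Electric Boolean Games and Their Pricings

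We follow [15], and write $\mathcal T=\{\bot,\top\}$.

**Definition 2 (Electric boolean game).** An EBG is a tuple $\mathcal B^{c,e}=(N,A,\Phi,c,e)$. The players are $N=\{1,\dots,n\}$, and the finite set $A$ of atoms is partitioned into $A_1,\dots,A_n$. The family $\Phi$ gives each player $i$ an LTL objective $\phi_i$ over $A$. The cost function is $c:A\times\mathcal T\to\mathbb Z$ and the endowment function is $e:N\to\mathbb N$.

An *action* of player $i$ is a valuation $v\in\mathcal T^{A_i}$, and it costs $\sum_{p\in A_i}c(p,v(p))$. In every round the players act simultaneously, which produces a *play* in $(\mathcal T^A)^\omega$. The *gain* of a finite word $w$ over $\mathcal T^A$ is the vector $g(w)$, where $g_i(w)$ is minus the total cost of player $i$'s actions in $w$. A play is *feasible* if $e+g(w)\ge0$ in every coordinate for each of its prefixes $w$.

A strategy maps finite histories to actions. A profile $\sigma$ of strategies induces one play $\langle\sigma\rangle$. Player $i$ has payoff 1 if this play is feasible and satisfies $\phi_i$, and payoff 0 otherwise. A *rational deviation* is a change of strategy by one player that increases her payoff. We write $\sigma\in\mathsf{NE}(\mathcal B^{c,e})$ if $\langle\sigma\rangle$ is feasible and nobody has a rational deviation. These notions also make sense for real costs and nonnegative real endowments.

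A *finite memory* strategy has a finite set $M_i$ of states, an initial state, an update function $M_i\times\mathcal T^A\to M_i$ and a choice function $M_i\to\mathcal T^{A_i}$. Our results hold whether these functions are given by tables or by circuits. Deviations may use infinite memory, and numbers are written in binary.

**Definition 3 (Price construction).** An instance consists of an EBG, a nonempty set $J\subseteq N$ of regulated players, and a finite memory profile $\sigma$. A *pricing* is a pair $(c,e)$ that keeps the given costs and endowments of the players outside $J$.

- It *constructs* $\sigma$ if $\sigma\in\mathsf{NE}(\mathcal B^{c,e})$.
- It *durably constructs* $\sigma$ if $\sigma\in\mathsf{NE}(\mathcal B^{c,e'})$ for every $e'\ge e$.

The problems $\mathrm{PC}_{\mathbb Z}$ and $\mathrm{DPC}_{\mathbb Z}$ ask whether some integer pricing constructs, respectively durably constructs, $\sigma$. The problems $\mathrm{PC}_{\mathbb R}$ and $\mathrm{DPC}_{\mathbb R}$ allow real pricings. An instance has *one battery* if $|J|=1$ and all costs of the other players are zero.

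**Example 4.** In Example 1, Ada controls *cook*, *ask* and *sauna*, which cost $-3$, $4$ and $1$ when true. Ben controls *eat* and *drive*. False atoms cost nothing. Ada's objective is $\mathsf{GF}\,\mathit{sauna}$ and Ben's is $\top$. Ada repeats $\mathit{cook}^4\mathit{ask}^3$, and Ben responds one round later.

Let *eat* cost $3$, let *drive* cost $-4$, and take $e=(0,12)$. The profile is feasible. Whatever Ada does, $g_1+g_2$ is at most 3 minus the number of her sauna visits. Hence this pricing durably constructs the profile.

Call $i$ a *loser* if $\langle\sigma\rangle\not\models\phi_i$. This does not depend on the pricing. For each loser we use the deviation graph $G_i$ of [15]. Take a Büchi automaton for $\phi_i$ whose states have names of polynomial length and whose transitions can be tested in polynomial space [18]. A vertex of $G_i$ consists of a state of this automaton and a memory state for each $j\ne i$.

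An edge is labelled by a valuation $X\in\mathcal T^A$ that agrees with the choices of the players $j\ne i$. It advances the automaton and the memories on $X$, and it has gain $g(X)$. The initial and accepting vertices are inherited from the components. An infinite path is *accepting* if it visits accepting vertices infinitely often.

The accepting paths from the initial vertex spell exactly the plays satisfying $\phi_i$ that player $i$ can induce. This gives the following, for real pricings too.

**Lemma 5 ([15]).** *$\sigma\in\mathsf{NE}(\mathcal B^{c,e})$ iff $\langle\sigma\rangle$ is feasible and, for every loser $i$, no accepting path from the initial vertex of $G_i$ is feasible.*

For integer pricings the last condition is decidable, because repeated reachability of a control state is decidable in vector addition systems with states [8]. We use none of the complexity bounds of [15].

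## 3 Constructing Equilibria by Pricing

**Theorem 6.** *There is a two-player EBG in which $\mathrm{PC}_{\mathbb Z}$ and $\mathrm{PC}_{\mathbb R}$ are undecidable, with the profile as the only input. This holds both for $J=\{1\}$ and for $J=\{1,2\}$. The problem $\mathrm{PC}_{\mathbb Z}$ is complete for the recursively enumerable sets.*

The proof uses three constructions. Construction 1 forces the authority to choose costs of a regular shape. Construction 2 lets a deviator run an automaton whose weights depend on these costs. Construction 3 provides automata that test arithmetic constraints.

### 3.1 Forcing a tariff

**Construction 1.** Let $m\ge0$ and $d\ge1$. In the game $\mathcal M_{m,d}$, each of two players has her own copy of the following *listed* actions:

- the *free* actions $\mathit{idle},\mathit{ok},f_1,\dots,f_d$;
- the actions $\mathit{sell}_j$ and $\mathit{buy}_j$, for $0\le j\le m$.

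She has one atom per listed action, and the action is the valuation that makes only this atom true. In formulas, the name of an action stands for the description of that valuation, and $\mathit{listed}$ stands for the disjunction of these descriptions. Let

$$\psi=\mathsf G\,\mathit{listed}\ \wedge\ \bigwedge_j\mathsf G(\mathit{sell}_j\to\mathsf X\,\mathit{buy}_j)\ \wedge\ \bigvee_j\mathsf{GF}(\neg \mathit{sell}_j\wedge\mathsf X\,\mathit{buy}_j).$$

With superscripts indicating the player, the objectives are

$$\phi_1=\psi^1\vee\mathsf{GF}(\mathit{ok}^2\wedge\mathsf X\,\mathit{ok}^2),\qquad \phi_2=\psi^2 .$$

A *tariff* is a vector $x=(x_0,\dots,x_m)$ of positive reals. A player's costs *follow* $x$ if her free actions cost $0$, each $\mathit{buy}_j$ costs $x_j$, and each $\mathit{sell}_j$ costs $-x_j$. Every tariff can be realised by giving cost $0$ to false atoms. Before any repricing, both players have endowment $0$ and costs following $(1,\dots,1)$.

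The *routine* is the word

$$\rho=\mathit{idle}\ \ \mathit{ok}\ \ f_1\cdots f_d\ \ \mathit{sell}_0\,\mathit{buy}_0\cdots \mathit{sell}_m\,\mathit{buy}_m .$$

The play in which both players repeat $\rho$ satisfies neither objective. We say that a player can *afford* a sequence of her actions if her own balance stays nonnegative along it.

**Lemma 7.** *Fix real costs and an endowment for one player.*

1. *If her costs follow a tariff, she can afford $\rho^\omega$, and she can afford no sequence satisfying $\psi$.*
2. *If she can afford $\rho^\omega$ and her costs follow no tariff, she can afford a sequence that starts with $\mathit{idle}$ and satisfies $\psi$.*

*Proof.* (1) In $\rho$, every purchase is paid for by the sale just before it. In a model of $\psi$, every sale is cancelled in the next round, and infinitely many purchases cancel no sale. The gain therefore tends to $-\infty$.

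(2) She can afford the first $\mathit{idle}$, since $\rho$ starts with it. If some $\mathit{buy}_j$ has cost at most $0$, take $\mathit{idle}\,\mathit{buy}_j^\omega$. So assume that all purchases have positive cost.

Cut $\rho$ into blocks, namely the single free actions and the pairs $\mathit{sell}_j\,\mathit{buy}_j$. The costs of the blocks sum to at most $0$, because she can afford $\rho^\omega$. They are not all $0$, because her costs follow no tariff. Some block $b$ thus has negative cost. As purchases have positive cost, every nonempty prefix of $b$ has negative cost too. For large $k$ she can afford $\mathit{idle}\,(b^k\,\mathit{buy}_0)^\omega$, which satisfies $\psi$. ∎

### 3.2 Running an automaton as a deviation

A *form* is a homogeneous linear form in $m+1$ variables with integer coefficients. A *priced automaton* $\mathcal A$ has finitely many states, one of them initial, and at most $d$ transitions leaving each state. Each transition carries a pair $(F,F')$ of forms, and some transitions are accepting.

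Under tariffs $x$ and $y$, such a transition has gain $(F(x),F'(y))$. An infinite run from the initial state is *accepting* if it takes accepting transitions infinitely often. It is *feasible from* $e$ if $e$ plus the gain of each prefix is nonnegative.

The *word* of a form $\sum_ja_jx_j$ consists of $a_j$ copies of $\mathit{sell}_j$ for each $a_j>0$, followed by $|a_j|$ copies of $\mathit{buy}_j$ for each $a_j<0$.

**Construction 2.** We define a finite memory profile $\sigma^{\mathcal A}$ of $\mathcal M_{m,d}$. Player 1 repeats $\rho$ whatever happens. Player 2 starts with $\mathit{idle}$. If the first action of player 1 is not $\mathit{ok}$, he continues with the rest of $\rho^\omega$ whatever happens. Otherwise he stores the initial state of $\mathcal A$ and repeats these steps.

1. He idles for one round and expects an action $f_k$ naming the $k$-th transition that leaves the stored state. Let this transition carry $(F,F')$.
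2. He idles while he expects player 1 to play the word of $F$.
3. He plays the word of $F'$, followed by $\mathit{ok}\ \mathit{ok}$ if the transition is accepting. Meanwhile he expects player 1 to idle. He then stores the target state.

After any unexpected action he idles forever.

**Proposition 8.** *For all real costs $c$ and endowments $e$, we have $\sigma^{\mathcal A}\in\mathsf{NE}(\mathcal M_{m,d}^{c,e})$ iff the costs of the two players follow tariffs $x$ and $y$ under which no accepting run of $\mathcal A$ is feasible from $e$.*

*Proof.* In $\langle\sigma^{\mathcal A}\rangle$ both players repeat $\rho$, and both have payoff 0. Suppose that this play is feasible and that some player's costs follow no tariff. She can play the sequence of Lemma 7(2). It starts with $\mathit{idle}$, so the other player still repeats $\rho$, and the deviation is rational. Hence an equilibrium requires tariffs.

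Now assume tariffs $x$ and $y$. By Lemma 7(1), the profile is feasible and no feasible play satisfies $\psi^1$ or $\psi^2$. A rational deviation is therefore a feasible deviation of player 1 that makes player 2 play $\mathit{ok}\ \mathit{ok}$ infinitely often. He does so exactly when she starts with $\mathit{ok}$, always acts as expected, and names the transitions of an accepting run.

The actions played for a transition have the same gain as the transition. Sales precede purchases, so during these actions each balance is lowest at the beginning or at the end. Thus the play is feasible iff the run is. ∎

### 3.3 Encoding arithmetic by rounding

Call a form *positive* if it is nonzero and has no negative coefficient. A *rounding constraint* on a tariff $x$ is an inequality

$$\left\lfloor \frac{P(x)}{Q(x)}\right\rfloor R(x)<S(x),$$

where $P,Q,R$ are positive forms and $S$ is any form. Strict linear inequalities are a special case, with $P=Q=R=x_0$. Rounding constraints are invariant under multiplying $x$ by a positive number.

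**Construction 3.** Given a finite system of rounding constraints, we build an automaton with an initial state and a final state. The final state has an accepting loop of gain $(0,0)$, and no other transition is accepting. For each constraint we add two states $s,s'$ and the following transitions.

| transition | gain |
|---|---|
| from the initial state to $s$ | $(P,\ 0)$ |
| loop on $s$ | $(-Q,\ y_0)$ |
| from $s$ to $s'$ | $(0,\ 0)$ |
| loop on $s'$ | $(Q+R,\ -y_0)$ |
| from $s'$ to the final state | $(-P-S,\ 0)$ |

**Lemma 9.** *Under tariffs $x$ and $y$, this automaton has an accepting run feasible from $(0,0)$ iff $x$ violates one of the constraints.*

*Proof.* Consider a run that takes the loop on $s$ exactly $k$ times and the loop on $s'$ exactly $l$ times. It is feasible until it leaves $s'$ iff $kQ\le P$ and $l\le k$. On reaching the final state, the first balance is $lR-(k-l)Q-S$. The largest possible value is $\lfloor P/Q\rfloor R-S$. ∎

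An *elementary system* is a finite set of equations $u_a+u_b=u_c$ and $u_au_b=u_c$ in positive unknowns $u_1,\dots,u_r$. The equation $u_au_a=u_a$ expresses $u_a=1$.

Any polynomial equation with integer coefficients in positive unknowns can be rewritten as an elementary system. Move the negative terms to the other side, add 1 to both sides, and name the intermediate results. This preserves solvability in positive integers, and also in positive rationals.

Rounding constraints bound integer parts only from above. We therefore represent each integer by a price slightly below it.

**Lemma 10.** *From an elementary system and an integer $t\ge1$, one can compute a system of rounding constraints on $(x_0,\dots,x_{r+1})$ for which the following are equivalent:*

1. *the elementary system has a solution in positive integers with $u_1=t$;*
2. *some integer tariff satisfies the constraints;*
3. *some real tariff satisfies the constraints.*

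*The number of constraints does not depend on $t$.*

*Proof.* We write the constraints for $x_0=1$, and put $\delta=x_{r+1}$. Homogenising with $x_0$ and clearing denominators gives them the required shape. For every $1\le a\le r$ we require

$$\lfloor x_a\rfloor<x_a-1+\delta,\qquad \lfloor x_a\rfloor\,\delta<\tfrac14-\delta. \tag{1}$$

We require $|x_1-t|<\frac12$, and $|x_a+x_b-x_c|<\frac12$ for every equation $u_a+u_b=u_c$. For every equation $u_au_b=u_c$ we require

$$\lfloor x_a\rfloor\,x_b<x_c-x_b+\tfrac12,\qquad \left\lfloor\frac{x_c}{x_b+\delta}\right\rfloor<x_a. \tag{2}$$

*From 3 to 1.* Put $u_a=\lfloor x_a\rfloor+1$, a positive integer. By (1),

$$u_a-\delta<x_a<u_a\qquad\text{and}\qquad \delta\le u_a\delta<\tfrac14 .$$

It follows that $|u_1-t|<1$, and that $|u_a+u_b-u_c|<\frac12+2\delta<1$ for each sum equation. These integers are thus zero.

Consider a product equation. The first inequality of (2) reads $u_ax_b<x_c+\frac12$, so

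$$u_au_b<u_ax_b+u_a\delta<u_c+\tfrac34 .$$

By the second, the integer part of $x_c/(x_b+\delta)$ is less than $u_a$. Hence $x_c<u_a(x_b+\delta)$, and

$$u_c<x_c+\delta<u_au_b+u_a\delta+\delta<u_au_b+\tfrac12 .$$

Therefore $u_au_b=u_c$.

*From 1 to 2.* Put $\delta=1/(8\max_au_a)$ and $x_a=u_a-\delta/2$. Then $\lfloor x_a\rfloor=u_a-1$, so (1) holds, and the linear constraints hold as well. For a product equation we have $u_ax_b=u_c-u_a\delta/2\le x_c$, which gives the first inequality of (2). We also have $x_c/(x_b+\delta)<u_c/u_b=u_a$. The integer part of this quotient is thus at most $u_a-1<x_a$, which gives the second. The tariff is rational, so it scales to an integer one.

Finally, 2 implies 3. ∎

### 3.4 Proof of Theorem 6

By the Davis–Putnam–Robinson–Matiyasevich theorem, every recursively enumerable set is Diophantine [13]. So there is a fixed elementary system for which the set $U$ of values of $u_1$ in positive integer solutions is complete for the recursively enumerable sets.

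Given $t$, apply Lemma 10 and Construction 3 to obtain an automaton $\mathcal A_t$. The number of variables and the out-degrees do not depend on $t$. Hence all the profiles $\sigma^{\mathcal A_t}$ belong to one game $\mathcal M_{m,d}$.

If $t\in U$, give player 1 an integer tariff satisfying the constraints, and change nothing else. By Lemma 9 and Proposition 8, this pricing constructs $\sigma^{\mathcal A_t}$.

Conversely, suppose that some real costs and endowments for both players construct $\sigma^{\mathcal A_t}$. By Proposition 8, the costs follow tariffs $x,y$ and no accepting run is feasible from $e$. Then none is feasible from $(0,0)$. By Lemmas 9 and 10, $t\in U$.

This proves hardness for both problems and both choices of $J$. The problem $\mathrm{PC}_{\mathbb Z}$ is recursively enumerable because each integer pricing can be checked. ∎

**Remark 11.** With $y_0=1$, the automata of Construction 3 are two-dimensional vector addition systems with states, with parameters on one counter only. It is thus undecidable whether some positive integer values of the parameters make a given state of such a system unreachable.

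## 4 Pricing in Polynomial Space

Construction 3 relies on a deviator with little wealth, and on a second balance in which she can store a quotient. We now show that the real problem becomes decidable when either is removed.

**Theorem 12.**

1. *$\mathrm{DPC}_{\mathbb R}$ is in PSPACE.*
2. *With one regulated player, $\mathrm{DPC}_{\mathbb Z}$ has the same answer as $\mathrm{DPC}_{\mathbb R}$.*
3. *With one battery, $\mathrm{PC}_{\mathbb Z}$ and $\mathrm{PC}_{\mathbb R}$ have the same answer and are in PSPACE.*

*In cases 2 and 3, positive instances have integer solutions of polynomial bit size. All four problems are PSPACE-hard already for one-player games.*

We first describe when a deviation exists, in a way that is valid for real costs. We then show that the description depends only on the signs of exponentially many polynomials in polynomially many unknowns.

We use the usual *cycle decomposition* of a path: read the path and erase each cycle as soon as it closes. Every prefix is thereby split into simple cycles and one simple path, its *residue*. A *circulation* is a nonnegative real weighting of the edges with equal inflow and outflow at each vertex. It is a nonnegative combination of simple cycles, and its gain is defined by linearity.

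### 4.1 Checking deviations with large endowments

Let $G$ be a finite graph with gains in $\mathbb R^n$ and a set of accepting vertices. An infinite path is *sustainable* if the gains of its prefixes are bounded below in every coordinate. By Lemma 5, a pricing durably constructs $\sigma$ iff $\langle\sigma\rangle$ is feasible and no loser's graph has a sustainable accepting path from its initial vertex.

The next construction adapts the edge elimination of Kosaraju and Sullivan [12]. The idea of bounding its depth by a dimension appears in [4]. We give a full proof because, with real gains, a sustainable path may have to be aperiodic.

**Construction 4.** Let $\mathbf 1_1,\dots,\mathbf 1_n$ be the unit vectors. For a strongly connected set $H$ of edges, let $K(H)$ be the convex cone generated by $-\mathbf 1_1,\dots,-\mathbf 1_n$ and the gains of the simple cycles of $H$. An edge is *balanced in* $H$ if it lies on a simple cycle $C$ of $H$ with $-g(C)\in K(H)$. Equivalently, some circulation on $H$ has nonnegative gain and is positive on this edge.

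Let $E_0$ be the set of all edges. A *component* of $E_k$ is a maximal nonempty strongly connected subset of $E_k$. Let $E_{k+1}$ consist of the edges that lie in a component of $E_k$ and are balanced in it.

**Lemma 13.** *There is a sustainable accepting path from a vertex $v$ iff $v$ can reach, in $G$, an accepting vertex of a component of $E_{n+1}$.*

*Proof.* Let $\Lambda(H)=K(H)\cap-K(H)$, which is a linear subspace. Call a component *stable* if all its edges are balanced in it. A stable component remains a component at all later stages.

*All components of $E_{n+1}$ are stable.* Let $H$ be a component of $E_k$, and let $H'\subseteq H$ be a component of $E_{k+1}$. Adding one witness for each balanced edge gives a circulation $f$ on $H$ that is positive on $H'$ and has $g(f)\ge0$. If $C$ is a simple cycle of $H'$, then $f-\varepsilon C$ is a circulation for small $\varepsilon>0$. Hence

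$$-\varepsilon g(C)=g(f-\varepsilon C)-g(f)\in K(H),$$

and so $g(C)\in\Lambda(H)$.

We have $\Lambda(H')\subseteq\Lambda(H)$, and the above shows that $H'$ is stable if the two spaces are equal. An unstable component of $E_{n+1}$ would lie in unstable components at all earlier stages. It would thus give $n+1$ strict inclusions in a chain of subspaces of $\mathbb R^n$, which is impossible.

*Only if.* Let $I$ be the set of edges used infinitely often by a sustainable accepting path. It is strongly connected and meets an accepting vertex. We show $I\subseteq E_k$ by induction on $k$.

Suppose that $I$ lies in the component $H$ of $E_k$. The cone $K(H)$ is polyhedral, so some linear functional $\lambda$ is zero on $\Lambda(H)$ and negative on the rest of $K(H)$. Its coefficients are nonnegative, since each $-\mathbf 1_j$ is in $K(H)$.

Decompose into cycles a suffix of the path that stays in $I$. Every erased cycle $C$ has $\lambda(g(C))\le0$. If some edge of $I$ is not balanced in $H$, the inequality is strict for infinitely many erased cycles. There are finitely many simple cycles and residues, so $\lambda$ of the gain then tends to $-\infty$. This contradicts sustainability. Hence $I\subseteq E_{k+1}$.

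*If.* Let $H$ be a component of $E_{n+1}$ with an accepting vertex $v'$ reachable from $v$. As $H$ is stable, it carries a circulation $f$ that is positive on every edge and has $g(f)\ge0$. The flow equations are rational, so rational solutions are dense among real ones. We can therefore write $f=\sum_j\mu_jh_j$ as a finite sum, with $\mu_j\ge0$ and with integer circulations $h_j$ that are positive on every edge of $H$.

By Euler's theorem, $h_j$ counts the edges of a closed walk $W_j$ from $v'$. Go to $v'$ and concatenate these walks in stages, so that $W_j$ has been used $\lfloor t\mu_j\rfloor$ times after stage $t$. The gain after stage $t$ is $t\,g(f)+O(1)$, and the stages have bounded length. The resulting path is sustainable and accepting. ∎

### 4.2 Checking deviations with one battery

Suppose now that gains have a single nonzero coordinate, and treat them as numbers. A *lasso* is a finite path ending with a designated nonempty closed walk $C$.

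**Lemma 14.** *Let $G$ have at most $L$ vertices, and fix an endowment. There is a feasible accepting path from $v$ iff there is a feasible lasso from $v$, of length at most $L$, such that either*

- *$g(C)=0$ and $C$ contains an accepting vertex, or*
- *$g(C)>0$ and a sustainable accepting path starts at the end of the lasso.*

*Proof.* Given such a lasso, repeat $C$ forever in the first case. In the second case, repeat it until the balance suffices for the sustainable path.

Conversely, decompose a feasible accepting path. As long as no erased cycle has positive gain, each residue has at least the gain of the corresponding prefix. The lasso formed when the next cycle closes is then feasible, since its proper prefixes are earlier residues and its own gain is at least that of the current prefix. Its length is at most $L$.

If some erased cycle has positive gain, the first one gives the second case. Otherwise only finitely many erased cycles have negative gain, because the path is feasible and there are finitely many simple cycles. Infinitely many erased cycles contain an accepting vertex, so one of these has gain $0$. ∎

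### 4.3 Reducing prices to signs

Fix an instance, and let $z$ be the vector of unknown costs and endowments. Let $L$ be an exponential bound on $\prod_j|M_j|$ and on the number of vertices of every $G_i$.

The gain of a word depends only on its *count*, which records how often each atom takes each value. For words of length at most $L$, the count is a vector $\kappa\in\{0,\dots,L\}^{A\times\mathcal T}$, and we write $g(\kappa)$ for the gain. Let $\mathcal F$ consist of the following polynomials in $z$:

- the expressions $e(j)+g_j(\kappa)$;
- the determinants of the $n\times n$ matrices whose columns are among the vectors $g(\kappa)$ and $-\mathbf 1_j$.

Each $g_j(\kappa)$ is, up to a known sign, one of these determinants. The members of $\mathcal F$ have names of polynomial length, degree at most $n$, and coefficients of polynomial bit size that can be computed in polynomial space.

**Proposition 15.** *Whether $z$ is a pricing that durably constructs $\sigma$ can be decided in polynomial space, with access to $z$ only through queries for the signs of members of $\mathcal F$. With one battery, the same holds for whether $z$ is a pricing that constructs $\sigma$.*

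*Proof.* The play $\langle\sigma\rangle$ has the form $w_1w_2^\omega$ with $|w_1w_2|\le L$, and it can be generated in polynomial space. It is feasible iff $g(w_2)\ge0$ and $e+g(w)\ge0$ for every prefix $w$ of $w_1w_2$. These are sign queries, and the empty prefix checks that $e\ge0$. The losers are found in polynomial space by searching the product of $\sigma$ with each Büchi automaton.

Next consider Construction 4 on the graph of a loser. We claim that an edge is in $E_{k+1}$ iff there are

- a closed walk $W$ through it in $E_k$, of length at most $L$, and
- a basis $a_1,\dots,a_n$ of $\mathbb R^n$, each member of which is some $-\mathbf 1_j$ or the gain of a closed walk of length at most $L$ in the same component $H$,

such that $-g(W)$ has nonnegative coordinates in this basis.

For a balanced edge, take $W=C$. Carathéodory's theorem expresses $-g(C)$ as a nonnegative combination of linearly independent generators of $K(H)$, which we extend to a basis using the vectors $-\mathbf 1_j$. Conversely, decompose $W$ into simple cycles, and let $C$ be one that contains the edge. Then $-g(C)$ is $-g(W)$ plus the gains of the other cycles, so it lies in $K(H)$.

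The walks can be guessed edge by edge, storing only their endpoints and counts. Membership in the same component is checked by mutual reachability in $E_k$. By Cramer's rule, the conditions on the basis amount to $n+1$ sign queries.

By Savitch's theorem, membership in $E_{k+1}$ is thus decidable in polynomial space, given sign queries and queries for membership in $E_k$. The recursion has depth $n+1$, and the work spaces of its levels add up. So $E_{n+1}$ can be recognised in polynomial space, and Lemma 13 proves the first statement.

With one battery, we also guess the lasso of Lemma 14 edge by edge. Its feasibility and the sign of $g(C)$ are checked by sign queries, and the sustainable path is checked as above. ∎

### 4.4 Proof of Theorem 12

We use a result of Renegar, in the form stated by Koiran and Perifel [11, Theorem 1]. Consider $s$ integer polynomials in $\nu$ variables, of degree at most $D$ and with coefficients of at most $b$ bits. They realise $(sD)^{O(\nu)}$ sign vectors on $\mathbb R^\nu$. Given the polynomials in dense representation, the $j$-th entry of the $i$-th realised sign vector can be computed in work space $(\log b)(\nu\log(sD))^{O(1)}$.

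For $\mathcal F$ this work space is polynomial. The dense representation has exponential length, but its bits can be recomputed on demand in polynomial space. We go through the realised sign vectors and apply Proposition 15 to each. This places $\mathrm{DPC}_{\mathbb R}$ in PSPACE, and also $\mathrm{PC}_{\mathbb R}$ with one battery.

If $|J|=1$, the unknowns occur in only one row of each matrix. Every member of $\mathcal F$ is then constant or a homogeneous linear form. A realised sign vector is thus described by linear equations and strict inequalities $F>0$. By scaling, the system remains solvable when these inequalities are replaced by $F\ge1$.

A solvable linear system has a rational solution of bit size polynomial in the number of unknowns and in the bit size of its largest coefficient [17, Chapter 10]. Clearing denominators gives an integer vector of polynomial bit size with the same signs. By Proposition 15 it is a solution whenever the real vector was. This proves cases 2 and 3 and the size bound.

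For hardness we reduce from LTL satisfiability, as in [7]. This problem is PSPACE-complete for formulas with one atom [6]. Let $\theta$ be such a formula, over the atom of $\mathit{ok}$. Take one regulated player with the actions of $\mathcal M_{0,1}$, the strategy that repeats $\rho$, and the objective

$$\psi\vee\big(\mathsf G(\mathit{idle}\vee\mathit{ok})\wedge\theta\big).$$

Her play satisfies neither disjunct. If $\theta$ is unsatisfiable, any tariff durably constructs the profile, by Lemma 7(1).

Suppose that $\theta$ is satisfiable. By Lemma 7(2), a constructing pricing would follow a tariff. She could then satisfy the second disjunct at no cost, so no pricing constructs the profile. As PSPACE is closed under complement, all four problems are PSPACE-hard. ∎

## 5 Durable integer prices

With two regulated players the determinants are no longer linear, and a sign vector may be realised only at irrational points. This is exactly what separates $\mathrm{DPC}_{\mathbb Z}$ from $\mathrm{DPC}_{\mathbb R}$. A related link with $\mathrm{H10}(\mathbb Q)$ is known for mixed equilibria with rational probabilities [1]. Here all strategies are pure.

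**Theorem 16.** *$\mathrm{DPC}_{\mathbb Z}$ and $\mathrm{H10}(\mathbb Q)$ are many-one reducible to each other. The reduction from $\mathrm{H10}(\mathbb Q)$ uses two players, both regulated.*

*Proof.* We first reduce $\mathrm{DPC}_{\mathbb Z}$ to $\mathrm{H10}(\mathbb Q)$. By Section 4, we can list the sign vectors of the real pricings that durably construct $\sigma$. This set of pricings is closed under multiplying $z$ by a positive number. It therefore contains an integer point iff it contains a rational one.

By Lagrange's four-square theorem, a rational number $F$ is positive iff $F\cdot(s_1^2+s_2^2+s_3^2+s_4^2)=1$ has a rational solution. Sums of squares express conjunctions of equations, and products express disjunctions. We obtain one polynomial that has a rational zero iff the instance is positive.

For the converse, Proposition 8 shows that a pricing durably constructs $\sigma^{\mathcal A}$ iff its costs follow tariffs $x,y$ under which $\mathcal A$ has no sustainable accepting run. Let $P,R$ be positive forms in $x$, and let $Q,S$ be positive forms in $y$. Consider a state with three loops, of gains

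$$(P,-Q),\qquad(-R,S),\qquad(-x_0,-y_0),$$

of which only the last is accepting. We claim that it has no sustainable accepting run iff $PS\le RQ$.

If $PS>RQ$, choose positive integers $k,l$ with $R/P<k/l<S/Q$. Taking the first loop $k$ times and the second $l$ times has positive gain in both coordinates. Enough repetitions pay for the third loop, which gives a periodic sustainable accepting run.

If $PS\le RQ$, the functional $(\alpha,\beta)\mapsto Q\alpha+P\beta$ is zero on the first loop, nonpositive on the second and negative on the third. It tends to $-\infty$ along every accepting run. This proves the claim.

Joining several such states to an initial state by transitions of gain zero, we can impose any finite set of equations $P(x)S(y)=R(x)Q(y)$, with two states for each.

Now take an integer polynomial. Replace each variable by a difference of two positive unknowns, and rewrite the resulting equation as an elementary system in $u_1,\dots,u_m$. It has a positive rational solution iff the polynomial has a rational zero. We impose

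- $x_jy_0=x_0y_j$, for $1\le j\le m$;
- $(x_a+x_b)\,y_0=x_cy_0$, for each equation $u_a+u_b=u_c$;
- $x_ay_b=x_cy_0$, for each equation $u_au_b=u_c$.

These conditions say that $x_j/x_0=y_j/y_0$ for all $j$, and that these ratios solve the elementary system. Integer tariffs with this property exist iff the system has a positive rational solution. ∎

Recent preprints [14, 2] establish that $\mathrm{H10}(\mathbb Q)$ is undecidable. Granting that result, $\mathrm{DPC}_{\mathbb Z}$ is undecidable for two players. None of our theorems depends on it.

**Remark 17.** Apply the second reduction to the system $u_1u_1=u_1$, $u_1+u_1=u_2$, $u_3u_3=u_2$. The resulting two-player profile can be durably constructed with real prices, but only if two of them have ratio $\sqrt2$. No integer pricing constructs it durably.

## 6 Conclusion

An authority that sets prices faces a much harder task than one that redistributes resources. Two players make the task undecidable, while a single battery keeps it in PSPACE. Requiring the equilibrium to survive additional wealth restores decidability for real prices, and for integer prices when one player is regulated. For integer prices in general, what remains is exactly Hilbert's tenth problem over the rationals.

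The fixed game of Theorem 6 inherits its many atoms from a universal Diophantine equation. We do not know how few atoms suffice. In particular, we leave open whether price construction is decidable for two players who control one atom each.
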